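# Minimax rates for semiparametric mixtures of nonparametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we determine how accurately a mixture of $k\ge2$ Gaussian regressions can be estimated when the proportions and variances are unknown constants and the unknown curves may cross or merge. The variances lie in a compact interval of $(0,\infty)$. The curves lie in any bounded class that contains the small constants and has Rademacher complexity $O(n^{-1/2})$, such as a Hölder ball of smoothness $\alpha>d/2$ on $[0,1]^d$. For every design distribution, the minimax rate in label-free Wasserstein loss, averaged over the design, is $n^{-1/(8k-4)}$ for the curves and $n^{-1/(4k-2)}$ for the variances. These rates cannot be improved even for constant curves. One estimator attains them without a bandwidth and adapts to the number of separated components. If the proportions and variances are also $\alpha$-smooth functions, with $\alpha>d$ and a design density bounded above and below, the minimax rate for the joint mixing distribution slows from $n^{-1/(8k-4)}$ to $n^{-\alpha/\{(8k-4)\alpha+2d\}}$. We also obtain the optimal separation rate for testing the number of components.

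**Keywords** Heat polynomials · Minimax rate · Mixture of regression models · Semiparametric mixture models · Wasserstein distance

## 1 Introduction

Mixtures of regressions describe populations in which unobserved groups respond differently to a covariate (Goldfeld and Quandt 1973). Huang et al. (2013) allowed the proportions, means and variances of the groups to be smooth functions of the covariate. Xiang and Yao (2018) kept the means nonparametric but made the proportions and variances constant, in order to gain efficiency. They proved asymptotic normality for a fixed model whose Fisher information is nonsingular at every covariate value. They left open minimax properties, the choice of the number of components, and structured curves for many covariates.

The obstacle to a minimax theory is that the information degenerates when components approach each other. Without covariates this has been studied closely. Heinrich and Kahn (2018) and Wu and Yang (2020) found the optimal rates for location mixtures. For unequal variances, Kalai et al. (2010) and Moitra and Valiant (2010) counted zeros under the heat flow to show that $4k-2$ moments identify $k$ Gaussians. Hardt and Price (2015) obtained the rate $n^{-1/12}$ for $k=2$. Ho and Nguyen (2016) and Zhang and Zhang (2026) studied a fixed overfitted mixture, and the recent preprints arXiv:2612.49006 and arXiv:2612.46005 study minimax rates for Gaussian mixtures with unequal variances. We claim no novelty for the case of constant curves.

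With covariates, Do et al. (2025) give rates for strongly identifiable parametric regressions. Butucea et al. (2017) and Werner et al. (2020) give nonparametric rates for two components with symmetric errors. Aragam and Yang (2023) prove consistency when the curves separate at some point. To our knowledge, the minimax rate for nonparametric curves with unknown unequal variances and no separation was not known for any $k\ge2$.

We prove the following for Gaussian components with variances in a compact interval of $(0,\infty)$. In items 1–3 the curves range over any bounded class that contains the small constants and has Rademacher complexity $O(n^{-1/2})$, and the design is arbitrary.

1. For $k\ge2$, the minimax rate for the curves in integrated Wasserstein loss is $n^{-1/(8k-4)}$. In the worst case, replacing $k$ unknown numbers by $k$ unknown functions costs nothing in rate, not even a logarithm.
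2. The same estimator attains the optimal rate $n^{-1/\{8(k-\kappa)+4\}}$ when $\kappa<k$ components are separated at each covariate value. It estimates the proportions and variances at rate $n^{-1/2}$ if all $k$ components are separated on some set of positive probability, whatever happens elsewhere.
3. The optimal separation rate for testing $k_0$ against $k>k_0$ components is $n^{-1/\{4(k+k_0)-4\}}$.
4. For Hölder smoothness $\alpha>d$ and a design density bounded above and below, the joint mixing distribution in the model of Huang et al. (2013) has the slower minimax rate $n^{-\alpha/\{(8k-4)\alpha+2d\}}$. Constant proportions and variances thus gain a power of $n$.

The first three results do not follow from applying the covariate-free theory at each point. Smoothing the conditional moments and then inverting them gives only the bound $n^{-\alpha/\{(2\alpha+d)(4k-2)\}}$. We instead average over the covariate before inverting. This requires test polynomials whose signals do not cancel in the average, and whose coefficients are Lipschitz in the curves even where the curves collide. We construct them by Hermite interpolation with solutions of the heat equation.

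Section 2 presents the model, the estimator and the results. Section 3 gives examples, and Section 4 discusses the limits of the theory. The conditions and all proofs are in the Appendix.

## 2 Estimation procedure and minimax properties

### 2.1 The semiparametric mixture model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The covariate has law $\mu$ on a measurable space $\mathcal X$. Write $\phi(y\mid m,v)$ for the normal density with mean $m$ and variance $v$. The model of Xiang and Yao (2018) has conditional density

$$p_\theta(y\mid x)=\sum_{j=1}^k\pi_j\,\phi(y\mid m_j(x),v_j).\tag{1}$$

The parameter space $\Theta_k$ consists of all probability vectors $(\pi_j)$, curves $m_j$ in a given class $\mathcal M$, and variances $v_j\in[v_-,v_+]$. Zero proportions and coincident components are allowed, so $k$ need only be an upper bound. The model of Huang et al. (2013) is

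$$p_\theta(y\mid x)=\sum_{j=1}^k\pi_j(x)\,\phi(y\mid m_j(x),v_j(x)).\tag{2}$$

Labels cannot in general be followed through a region where curves merge. We therefore estimate the mixing distribution at $x$ and its two marginals,

$$G_x=\sum_j\pi_j\delta_{(m_j(x),v_j)},\qquad M_x=\sum_j\pi_j\delta_{m_j(x)},\qquad H=\sum_j\pi_j\delta_{v_j}.$$

We call a point $(m,v)\in\mathbb R^2$ a *node*. The distance between nodes is measured in the units of $Y$:

$$\rho\{(m,v),(m',v')\}=|m-m'|+|v-v'|^{1/2}.$$

A *configuration* is a list $z=(z_1,\dots,z_N)$ of nodes. Configurations carry the metric $\rho(z,z')=\max_j\rho(z_j,z_j')$. Let $W_r$ be the Wasserstein distance of order $r$, based on $\rho$ in the plane and on the usual distance on the line. For $r\ge2$,

$$W_1(M_x,M_x')\le W_r(G_x,G_x'),\qquad W_1(H,H')\le W_r^2(G_x,G_x').\tag{3}$$

Each curve is also controlled, since $\pi_j\min_l|m_j(x)-m_l'(x)|^r\le W_r^r(G_x,G_x')$.

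Fix $\eta\in(0,1/k]$. Let $\Omega_\kappa(\theta)$ be the set of $x$ at which some $\kappa$ components have proportions at least $\eta$ and pairwise $\rho$-distances at least $\eta$. We always have $\Omega_1(\theta)=\mathcal X$, so $\kappa=1$ means that no separation is assumed.

Our main tool is a quantitative form of identifiability.

**Proposition 1** *For each $N\ge2$ there is a finite family $\mathcal Q_N$ of maps $z\mapsto Q_z$, from $N$-node configurations to polynomials of degree at most $2N-1$. Their coefficients are Lipschitz on bounded sets, and they have the following property.*

*Assume (C1). Let $\theta\in\Theta_k$, $\theta'\in\Theta_{k'}$ and $N=k+k'$, and let $z(x)$ list the nodes of both models at $x$. If $\kappa\le\min(k,k')$ and $r=2N-4\kappa+2$, then for every probability measure $\mu$,*

$$\int_{\Omega_\kappa(\theta)}W_r^r(G_x,G_x')\,d\mu\le C\max_{Q\in\mathcal Q_N}\left|\iint Q_{z(x)}(y)\,(p_\theta-p_{\theta'})(y\mid x)\,dy\,d\mu(x)\right|.\tag{4}$$

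*The constant depends only on $N$, $\eta$ and the bounds in (C1).*

The absolute value in (4) is outside the integral over $x$. The right side therefore involves only unconditional expectations, which can be estimated from the whole sample.

### 2.2 Estimation procedure and rates of convergence

#### 2.2.1 Test polynomials

Let $\mathcal P_l$ be the space of real polynomials of degree at most $l$, and let $[N]=\{1,\dots,N\}$. For a polynomial $P$, define

$$\widetilde P(m,v)=\sum_{l\ge0}\frac{(v/2)^l}{l!}P^{(2l)}(m),\qquad (m,v)\in\mathbb R^2.$$

For $v>0$ this equals $\int P(y)\phi(y\mid m,v)\,dy$. The polynomial $\widetilde P(\cdot,v)$ has the same degree and leading coefficient as $P$, and $\widetilde{P'}=\partial_m\widetilde P$.

The *jet* of $P$ at a configuration $z$ consists of the $2N$ numbers $\partial_m^l\widetilde P(w)$, $0\le l<2n_w$. Here $w$ runs over the distinct nodes of $z$, and $n_w$ is the number of times $w$ occurs. By Lemma 1 below, any $2N$ numbers form the jet of exactly one element of $\mathcal P_{2N-1}$. Let $R_zP\in\mathcal P_{2N-1}$ have the same jet as $P$.

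For $\emptyset\ne S\subsetneq[N]$, define the gap

$$g_S=g_S(z)=\min\{\rho(z_i,z_j):i\in S,\ j\notin S\}.$$

If $g_S>0$, let $E_{z,S}P\in\mathcal P_{2N-1}$ have the jet of $P$ at the nodes in $S$ and zero jet at the other nodes. If $g_S=0$, put $E_{z,S}=0$.

Let $m_1$ be the mean of the first node, and let $z_{-i}$ be $z$ without its $i$th node. Define

$$u_{z,S}=g_S^{2N-2}\,\frac{d}{dy}E_{z,S}(y-m_1),\qquad U_{z,i}=y^{2N-2}-R_{z_{-i}}y^{2N-2},$$

$$V_{z,S,i}=u_{z,S}-\ell_{z,S}U_{z,i},$$

where $\ell_{z,S}$ is the coefficient of $y^{2N-2}$ in $u_{z,S}$. To localize to a subset $A$, put $F_{z,A}=g_A^{2N}E_{z,A}$. By convention $g_{[N]}=1$ and $F_{z,[N]}$ is the identity. These definitions give

$$\widetilde u_{z,S}(z_j)=g_S^{2N-2}\,1\{j\in S\},\qquad \widetilde{F_{z,A}P}(z_j)=g_A^{2N}\,\widetilde P(z_j)\,1\{j\in A\}.\tag{5}$$

The family $\mathcal Q_N$ consists of the maps

$$z\mapsto F_{z,A}U_{z_A,i},\qquad z\mapsto F_{z,A}V_{z_A,S,i},\qquad \emptyset\ne S\subsetneq A\subseteq[N],\ i\in A.$$

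Objects with subscript $z_A$ are built from the subconfiguration $(z_j)_{j\in A}$, with $|A|$ in place of $N$.

#### 2.2.2 Minimum distance estimation procedure

Take $N=2k$. Let $\mathcal Z$ be the set of maps $z(x)=((m_j(x),v_j))_{j\le N}$ with $m_j\in\mathcal M$ and $v_j\in[v_-,v_+]$. Define

$$D_n(\theta)=\max_{Q\in\mathcal Q_N}\sup_{z\in\mathcal Z}\left|\frac1n\sum_{i=1}^n\left\{Q_{z(X_i)}(Y_i)-\int Q_{z(X_i)}(y)\,p_\theta(y\mid X_i)\,dy\right\}\right|.\tag{6}$$

Let $\hat\theta\in\Theta_k$ minimize $D_n$ to within $1/n$. Condition (C2) allows a measurable choice, because all suprema and infima can be taken over countable sets. The estimator does not use $\mu$, $\kappa$ or $\eta$.

Minimum distance criteria of this general form appear in Wei et al. (2023) for mixtures and in Dikkala et al. (2020) for conditional moment models. The new ingredient is the family $\mathcal Q_N$.

#### 2.2.3 Minimax properties

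With independent random signs $\varepsilon_i$, measure the size of $\mathcal M$ by

$$\Gamma_n=1+\max_{l\le n}E\sup_{m\in\mathcal M}\left|l^{-1/2}\sum_{i=1}^l\varepsilon_im(X_i)\right|.$$

**Theorem 1** *Assume (C1) and (C2). Let $1\le\kappa\le k$ and $r=4(k-\kappa)+2$. For every $\theta\in\Theta_k$ and every $n$,*

$$E_\theta\int_{\Omega_\kappa(\theta)}W_r^r(\hat G_x,G_x)\,d\mu\le C\,\Gamma_n\,n^{-1/2}.\tag{7}$$

*Moreover, with the minimum taken over permutations $\sigma$,*

$$\mu\{\Omega_k(\theta)\}\;E_\theta\min_\sigma\sum_{j=1}^k\left(|\hat\pi_{\sigma(j)}-\pi_j|+|\hat v_{\sigma(j)}-v_j|\right)\le C\,\Gamma_n\,n^{-1/2}.\tag{8}$$

*The constant depends only on $k$, $\eta$ and the bounds in (C1).*

When $\Gamma_n$ is bounded, the resulting rates are optimal. Let $\Theta_{k,\kappa}=\{\theta\in\Theta_k:\Omega_\kappa(\theta)=\mathcal X\}$, so that $\Theta_{k,1}=\Theta_k$.

**Theorem 2** *Assume (C1)–(C4), and let $\eta\le\min\{k^{-2},b/(2k)\}$ with $b$ as in (C4). Let $1\le\kappa\le k$ and $r=4(k-\kappa)+2$. Then, with infima over all estimators,*

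$$\inf_{\hat G}\sup_{\Theta_{k,\kappa}}E_\theta\int W_1(\hat G_x,G_x)\,d\mu\asymp n^{-1/(2r)},\qquad \inf_{\hat H}\sup_{\Theta_{k,\kappa}}E_\theta W_1(\hat H,H)\asymp n^{-1/r}.$$

*If $\kappa<k$, then also*

$$\inf_{\hat M}\sup_{\Theta_{k,\kappa}}E_\theta\int W_1(\hat M_x,M_x)\,d\mu\asymp n^{-1/(2r)}.$$

*The estimator $\hat\theta$ attains all these rates simultaneously. The lower bounds already hold for constant curves.*

The next theorem shows what is lost when the proportions and variances may vary.

**Theorem 3** *For model (2) under (C5), in which $\alpha>d$,*

$$\inf_{\hat G}\sup_\theta E_\theta\int W_1(\hat G_x,G_x)\,d\mu\asymp n^{-\alpha/\{(8k-4)\alpha+2d\}}.$$

### 2.3 Hypothesis testing

We return to model (1) and consider the number of components. Let $1\le k_0<k$ and $r=2(k+k_0)-2$. We test

$$H_0:\theta\in\Theta_{k_0}\qquad\text{against}\qquad H_1:\theta\in\Theta_k,\quad\inf_{\theta'\in\Theta_{k_0}}\int W_r^r(G_x,G_x')\,d\mu\ge\delta^r.$$

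Form (6) with $N=k+k_0$, and put $T=\inf_{\theta'\in\Theta_{k_0}}D_n(\theta')$. The *risk* of a test is the sum of its largest error probabilities under the two hypotheses.

**Theorem 4** *Assume (C1)–(C4). For each $\epsilon\in(0,1)$ there are positive constants $t$, $C_1$ and $c_1$ such that the following hold for large $n$.*

(i) *If $\delta\ge C_1n^{-1/(2r)}$, the test that rejects when $T>tn^{-1/2}$ has risk at most $\epsilon$.*

(ii) *If $\delta\le c_1n^{-1/(2r)}$, every test has risk at least $1-\epsilon$.*

## 3 Examples

*Example 1 (Two smooth curves)* Xiang and Yao (2018) assume twice differentiable curves on an interval, and their applications have $k=2$. Over a Hölder ball with $\alpha=2$ and $d=1$, the minimax rates are $n^{-1/12}$ for the curves and $n^{-1/6}$ for the variances. Under a uniform design, the rate for $G_x$ is $n^{-1/12}$ in model (1) and $n^{-1/13}$ in model (2). Smoothing followed by pointwise inversion guarantees only $n^{-1/15}$. A second component becomes detectable at distance $n^{-1/8}$.

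*Example 2 (Curves that merge)* Let two components have positive proportions and equal variances. Suppose that their curves coincide on half of the interval and differ on a set of positive probability. The information matrix is singular on that half, so the theory of Xiang and Yao (2018) does not apply. Nevertheless $\mu\{\Omega_2(\theta)\}>0$ for small $\eta$. With $\mathcal M$ as in Example 1, (8) gives root-$n$ estimates of both proportions and both variances.

*Example 3 (Many covariates)* The sequence $\Gamma_n$ is bounded, for every design, for each of the following classes:

- Hölder balls on $[0,1]^d$ with $\alpha>d/2$;
- uniformly bounded functions of one variable with uniformly bounded variation;
- balls in a reproducing kernel Hilbert space with bounded kernel, in any dimension.

See van der Vaart and Wellner (1996, Sect. 2.7) and Bartlett and Mendelson (2002). Boundedness of $\Gamma_n$ is preserved by finite sums of classes and by multiplication with a fixed bounded function. Theorems 1, 2 and 4 therefore cover mixtures of additive, partially linear and varying coefficient models built from these classes, with bounded covariates and coefficients. These are the extensions that Xiang and Yao (2018) proposed.

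## 4 Discussion

Constant proportions and variances enter the proof of Proposition 1 through two signs that do not depend on $x$. One is the sign of the difference in mass between two given sets of components. The other records which of the two models owns the widest component in a given set. This is what lets evidence be added over the whole design.

The results have the following limits.

- We do not determine the minimax rate of model (1) for Hölder smoothness $\alpha\le d/2$. Inequality (7) still holds there, but we do not claim that it is sharp.
- When all components are separated, (7) gives only $n^{-1/4}$ for the curves. Kernel methods do better for smooth curves in that regular case.
- The lower bound in Theorem 3 comes from the variance functions. It does not give the rate for the curves alone in model (2).
- Criterion (6) is a nonconvex minimax problem. We give no efficient algorithm for it, and we do not decide whether backfitting or EM attains the optimal rates.

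## Appendix

### Technical conditions

(C1) $0<v_-<v_+<\infty$, and the functions in $\mathcal M$ are measurable and bounded in absolute value by a constant $B$.

(C2) The sample is independent and identically distributed. There is a countable subclass of $\mathcal M$ such that every member of $\mathcal M$ is the pointwise limit of a sequence from it.

(C3) $\sup_n\Gamma_n<\infty$.

(C4) For some $b>0$, $\mathcal M$ contains all constant functions with values in $[-b,b]$.

(C5) The sample is independent and identically distributed from (2), $\mathcal X=[0,1]^d$, and $\mu$ has a density bounded away from $0$ and $\infty$. The parameter space consists of all models with $v_j(x)\in[v_-,v_+]$ whose functions $\pi_j,m_j,v_j$ have Hölder-$\alpha$ norm at most $B$. Here $\alpha>d$, $0<v_-<v_+$ and $B>\max(1,v_+)$.

The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on $n$ or $\theta$.

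### Interpolation by heat polynomials

The zero counting in the first lemma goes back to Sturm (1836). Kalai et al. (2010) applied the same principle to differences of mixture densities.

**Lemma 1** (a) *For every configuration, the jet map from $\mathcal P_{2N-1}$ to $\mathbb R^{2N}$ is bijective.*

(b) *For $N\ge2$, $\widetilde U_{z,i}(z_j)=0$ if $j\ne i$. If $v_i=\max_jv_j$, then $\widetilde U_{z,i}(z_i)\ge0$.*

*Proof.* Let $P\ne0$. Write $o(m,v)$ for the multiplicity of $m$ as a zero of $\widetilde P(\cdot,v)$. Let $Z(v)=\sum_{m\in\mathbb R}o(m,v)$.

Suppose $o(m_0,v_0)=l\ge1$. Expand $\widetilde P(\cdot,v_0)$ about $m_0$ and apply the heat flow to each power. As $s\downarrow0$, locally uniformly in $w\in\mathbb C$,

$$s^{-l}\widetilde P(m_0+sw,v_0-s^2)\to a\,\mathrm{He}_l(w),\qquad s^{-l}\widetilde P(m_0+sw,v_0+s^2)\to a\,\mathrm i^{-l}\mathrm{He}_l(\mathrm iw).$$

Here $a\ne0$, and $\mathrm{He}_l(w)=\widetilde{y^l}(w,-1)$ is the Hermite polynomial, which has $l$ simple real zeros. The second limit also has simple zeros. Exactly one of them is real if $l$ is odd, and none is real if $l$ is even.

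By Hurwitz's theorem and conjugation symmetry, the $l$ zeros near $m_0$ are all real when $v$ is slightly below $v_0$. Exactly $l-2\lfloor l/2\rfloor$ of them are real when $v$ is slightly above $v_0$. Nonreal zeros remain nonreal for $v$ near $v_0$, and the degree is constant.

Thus $Z$ is nonincreasing, and it drops by $\sum_m2\lfloor o(m,v_0)/2\rfloor$ just after $v_0$. Consequently, for every $v$,

$$Z(v)+\sum_{(m,v_0):\,v_0<v}2\lfloor o(m,v_0)/2\rfloor\le\deg P.\tag{9}$$

A nonzero polynomial with zero jet at $z$ therefore has degree at least $2N$. Since $\dim\mathcal P_{2N-1}=2N$, this proves (a).

The polynomial $U_{z,i}$ is monic of degree $2N-2$ and has zero jet at $z_{-i}$. If $v_i$ is largest, (9) gives $Z(v)=0$ for $v>v_i$, so $\widetilde U_{z,i}(\cdot,v)>0$. Letting $v\downarrow v_i$ proves (b). □

The constructions respect two symmetries. For a node $w$, define $\tau_w$ by $\widetilde{\tau_wP}(\cdot)=\widetilde P(\cdot-w)$. This operator preserves degrees and leading coefficients, and its matrix is polynomial in $w$. Uniqueness in Lemma 1 gives

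$$R_{z+w}=\tau_wR_z\tau_{-w},\qquad E_{z+w,S}=\tau_wE_{z,S}\tau_{-w}.\tag{10}$$

Next, put $s\cdot(m,v)=(sm,s^2v)$. Call a function $f$ *homogeneous of degree $e$* if $f(s\cdot z)=s^ef(z)$ for all $s>0$. The gap $g_S$ has degree 1. Substituting $y/s$ for $y$ shows that the coefficients of $y^j$ in $R_zy^l$ and in $E_{z,S}y^l$ have degree $l-j$.

Lipschitz continuity always refers to $\rho$. Polynomials in $z$ are locally Lipschitz, and locally Lipschitz functions are Lipschitz on compact sets. We need two further facts.

**(F1)** *Let $f$ be defined on $\{z:z_1=0\}$, homogeneous of degree $e\ge1$, and locally Lipschitz away from $0$. Then $f$ is Lipschitz on bounded sets.*

Write $|z|=\rho(z,0)$. Homogeneity gives $|f(z)|\le C|z|^e$. Let $|z'|\le|z|$. If $\rho(z,z')\ge|z|/2$, this bound suffices. Otherwise, dilation by $1/|z|$ puts both points in the compact shell $\{1/2\le|\cdot|\le1\}$. Hence $|f(z)-f(z')|\le C|z|^{e-1}\rho(z,z')$.

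**(F2)** *Let $f,g,h$ be Lipschitz, with $0\le g\le h$ and $|f|\le Ch$. For each integer $l\ge1$, the function $(g/h)^lf$, taken as zero where $h=0$, is Lipschitz.*

By iteration it is enough to take $l=1$. Let primes denote values at a second point. If $h,h'>0$, then

$$\left|\frac ghf-\frac{g'}{h'}f'\right|\le|f-f'|+\frac{|f|}{h}\left(|g-g'|+|h-h'|\right).$$

If $h'=0$, the difference is at most $Ch=C|h-h'|$. The case $h=0$ is symmetric.

The *diagonal* is the set of configurations whose nodes all coincide.

**Lemma 2** *Restrict all operators to a fixed space $\mathcal P_K$. Then $R_z$ and $F_{z,S}$ are locally Lipschitz in $z$ everywhere. The operator $g_S^{2N-2}E_{z,S}$ is locally Lipschitz off the diagonal.*

*Proof.* We use induction on $N$, for all $K$ at once. For $N=1$ only $R_z$ is in question, and (10) proves the claim.

Let $N\ge2$, and take $z^0$ off the diagonal. Split $[N]$ into nonempty sets $A,A'$ with $g_A(z^0)>0$. For $z$ near $z^0$, define

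$$J_z:\mathcal P_{2N-1}\to\mathcal P_{2|A|-1}\times\mathcal P_{2|A'|-1},\qquad J_zP=(R_{z_A}P,R_{z_{A'}}P).$$

The two groups share no node, so an element of the kernel has zero jet at $z$. By Lemma 1, $J_z$ is invertible. It is locally Lipschitz by induction, and hence so is its inverse. Comparing jets gives

$$R_z=J_z^{-1}(R_{z_A},R_{z_{A'}}),$$

$$g_S^{2N-2}E_{z,S}=J_z^{-1}\left(g_S^{2N-2}E_{z_A,S\cap A},\ g_S^{2N-2}E_{z_{A'},S\cap A'}\right),$$

with the conventions $E_{z_A,\emptyset}=0$ and $E_{z_A,A}=R_{z_A}$. The first formula shows that $R_z$ is Lipschitz near $z^0$.

For the second, it remains to treat an entry with $\emptyset\ne S\cap A\ne A$. Let $h=g_{S\cap A}(z_A)$, so that $g_S\le h$. Then

$$g_S^{2N-2}E_{z_A,S\cap A}=g_S^{2N-2-2|A|}\,(g_S/h)^{2|A|}\,F_{z_A,S\cap A}.$$

The first exponent is nonnegative because $|A|\le N-1$. The last factor is locally Lipschitz by induction, and it vanishes when $h=0$. Moving one node a distance $h$ makes $h$ zero, so this factor has norm at most $Ch$. By (F2), the entry is Lipschitz near $z^0$. All the claims now hold off the diagonal.

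To include the diagonal, (10) allows us to assume $z_1=0$. For $l\le2N-1$ we have $R_zy^l=y^l$. For $l\ge2N$, each coefficient of $R_zy^l$ is homogeneous of degree $l-j\ge1$, since $j\le2N-1$. Each coefficient of $F_{z,S}y^l$ has degree $2N+l-j\ge1$. Now apply (F1). □

**Lemma 3** *We have $|\ell_{z,S}|\le C$, with $C$ depending only on $N$. On bounded sets, $u_{z,S}$ is bounded, while $g_Su_{z,S}$ and all maps in $\mathcal Q_N$ are Lipschitz.*

*Proof.* Translating $z$ by $w$ applies $\tau_w$ to $u$, $U$ and $V$, and leaves $\ell$ unchanged. So we may assume $z_1=0$.

The coefficients of $y^j$ in $u_{z,S}$ and $U_{z,i}$ are homogeneous of degree $2N-2-j$. By Lemma 2 they are locally Lipschitz away from $0$. In particular, $\ell_{z,S}$ has degree zero and is bounded, and $u_{z,S}$ is bounded on bounded sets.

The term $y^{2N-2}$ cancels in $V_{z,S,i}$. Thus all coefficients of $V_{z,S,i}$ and of $g_Su_{z,S}$ have degree at least 1, and (F1) applies. Finally, $U_{z,i}$ and $F_{z,A}$ are locally Lipschitz by Lemma 2. The same statements hold for each subconfiguration $z_A$, and taking products proves the claim for $\mathcal Q_N$. □

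### Proof of Proposition 1

Give node $j$ the signed mass $\nu_j$, equal to its proportion if it belongs to $\theta$ and to minus its proportion if it belongs to $\theta'$. Write $\nu(S)=\sum_{j\in S}\nu_j$. The next lemma is a version of the cluster-tree bound of Heinrich and Kahn (2018).

**Lemma 4** *For $r\ge1$, $W_r^r(G_x,G_x')\le N^{r+1}\max_{\emptyset\ne S\subsetneq[N]}|\nu(S)|\,g_S^r$.*

*Proof.* Start from singletons and repeatedly merge two closest groups $A,A'$. The merging distances are nondecreasing, and the current one equals $g_A$. Hence $A\cup A'$ has diameter at most $Ng_A$.

Inside each group, keep all mass matched except an excess $|\nu(A)|$ of one sign. At a merger, match opposite excesses as far as possible. This costs at most $|\nu(A)|(Ng_A)^r$. There are $N-1$ mergers, and no excess remains at the end because $\nu([N])=0$. □

Write $g_{S|A}=g_S(z_A)$. Evaluating gaps at $z(x)$, define

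$$\Sigma(x)=\sum_{\emptyset\ne S\subsetneq A\subseteq[N]}|\nu(S)|\;g_A^{2N}\,g_{S|A}^{2|A|-2}.$$

Let $D_\mu$ denote the maximum on the right of (4). In view of Lemma 3, it is enough to prove

$$\int\Sigma\,d\mu\le CD_\mu,\tag{11}$$

$$W_r^r(G_x,G_x')\le C\,\Sigma(x)\qquad\text{for }x\in\Omega_\kappa(\theta).\tag{12}$$

*Proof of (11).* Fix $S\subsetneq A$. Let $i\in A$ have the largest variance in $A$. This choice does not depend on $x$. For a polynomial $P$, write

$$\langle P\rangle_x=\sum_j\nu_j\widetilde P(z_j(x))=\int P(y)(p_\theta-p_{\theta'})(y\mid x)\,dy.$$

By (5) and the definition of $V$, with $z=z(x)$,

$$\nu(S)\,g_A^{2N}g_{S|A}^{2|A|-2}=\langle F_{z,A}V_{z_A,S,i}\rangle_x+\ell_{z_A,S}\,\langle F_{z,A}U_{z_A,i}\rangle_x.\tag{13}$$

By Lemma 1(b),

$$\langle F_{z,A}U_{z_A,i}\rangle_x=\nu_i\,g_A^{2N}\,\widetilde U_{z_A,i}(z_i),$$

and this is a nonnegative multiple of $\nu_i$ for every $x$. Its absolute value therefore has integral at most $D_\mu$. The left side of (13) also has a fixed sign. Integrating (13) and using $|\ell_{z_A,S}|\le C$ gives

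$$|\nu(S)|\int g_A^{2N}g_{S|A}^{2|A|-2}\,d\mu\le(1+C)D_\mu.$$

Summing over $S$ and $A$ proves (11).

*Proof of (12).* Join two nodes if their distance is less than $\eta/N$, and consider the connected groups. Each group $A$ has diameter less than $\eta$ and satisfies $g_A\ge\eta/N$. Moreover,

$$|\nu(A)|\le C\,\Sigma(x).\tag{14}$$

For $A\ne[N]$, this follows from the term of $\Sigma$ indexed by $A\subsetneq[N]$. For $A=[N]$, the left side is zero.

The $\kappa$ separated components of $\theta$ lie in different groups. If one of these groups contains no node of $\theta'$, its mass is at least $\eta$. Then $\Sigma(x)\ge c$ by (14), and (12) holds because $W_r$ is bounded.

Otherwise these $\kappa$ groups have at least two nodes each. Every group then satisfies $|A|\le N-2(\kappa-1)$, that is, $2|A|-2\le r$. For any nonempty proper $S$,

$$|\nu(S)|\,g_S^r\le\sum_{\text{groups }A}|\nu(S\cap A)|\,g_S^r.$$

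Terms with $S\cap A=A$ are at most $C\Sigma(x)$ by (14). If $\emptyset\ne S\cap A\ne A$, then $g_S\le g_{S\cap A|A}$, and so

$$g_S^r\le C\,g_A^{2N}\,g_{S\cap A|A}^{2|A|-2}.$$

These terms are also at most $C\Sigma(x)$. Lemma 4 now gives (12). □

### Proof of Theorem 1

The next lemma combines a standard Gaussian comparison argument (Bartlett and Mendelson 2002) with the multiplier inequality (van der Vaart and Wellner 1996, Sect. 2.9).

**Lemma 5** *Let $f$ be Lipschitz on $([-B,B]\times[v_-,v_+])^N$. Let $|\xi_i|\le\bar\xi_i$, where the $\bar\xi_i$ are independent and identically distributed, have all moments, and are independent of the covariates. Let the signs $\varepsilon_i$ be independent of all these variables. Then*

$$E\sup_{z\in\mathcal Z}\left|\sum_{i=1}^n\varepsilon_i\xi_if(z(X_i))\right|\le C\,\Gamma_n\sqrt n.$$

*Proof.* By Jensen's inequality, we may replace the signs by standard normal variables $\gamma_i$ at the cost of a factor $\sqrt{\pi/2}$. Call the resulting process $L_z$, and condition on everything except the $\gamma_i$. For a fixed $z^0\in\mathcal Z$, symmetry gives $E\sup|L_z|\le2E\sup L_z+E|L_{z^0}|$. The last term has unconditional mean $O(\sqrt n)$.

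The increments satisfy

$$E(L_z-L_{z'})^2\le C^2\sum_{j=1}^N\sum_{i=1}^n\bar\xi_i^2\left[\{m_j(X_i)-m_j'(X_i)\}^2+|v_j-v_j'|\right].$$

The right side is the increment variance of

$$L_z^*=C\sum_{j=1}^N\left\{\sum_i\bar\xi_i\gamma_{ij}m_j(X_i)+\Big(\sum_i\bar\xi_i^2\Big)^{1/2}\beta_j(v_j)\right\},$$

where the $\gamma_{ij}$ are standard normal, the $\beta_j$ are Brownian motions, and all are independent. The Sudakov–Fernique inequality (Vershynin 2018, Theorem 7.2.11) states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Hence $E\sup L_z\le E\sup L_z^*$.

Now remove the conditioning. The Brownian terms contribute $O(\sqrt n)$. For the other terms, put $\zeta_i=\bar\xi_i\gamma_{ij}$ and write $\zeta_i=\operatorname{sign}(\zeta_i)\int_0^\infty1\{|\zeta_i|>t\}\,dt$. Conditioning on the $|\zeta_i|$ gives

$$E\sup_{m\in\mathcal M}\Big|\sum_i\zeta_im(X_i)\Big|\le\Gamma_n\int_0^\infty E\sqrt{\#\{i:|\zeta_i|>t\}}\,dt\le\Gamma_n\sqrt n\int_0^\infty\sqrt{\Pr(|\zeta_1|>t)}\,dt.$$

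The last integral is finite. □

Define

$$\Delta_n=\sum_{\emptyset\ne S\subsetneq A\subseteq[N]}\ \sup_{z\in\mathcal Z}\left|\int g_A^{2N}g_{S|A}^{2|A|-2}\,d(\mu_n-\mu)\right|,$$

where $\mu_n$ is the empirical law of the covariates. Since $|\nu(S)|\le1$, we have $\int\Sigma\,d\mu\le\int\Sigma\,d\mu_n+\Delta_n$. The triangle inequality gives $D_{\mu_n}\le D_n(\theta)+D_n(\theta')$. Applying (11) to $\mu_n$ and using (12), we obtain, simultaneously for all $\theta'$,

$$\int_{\Omega_\kappa(\theta)}W_r^r(G_x,G_x')\,d\mu\le C\{D_n(\theta)+D_n(\theta')+\Delta_n\}.\tag{15}$$

Under $\theta$, we may realize the sample so that $|Y_i|\le B+\sqrt{v_+}\,|e_i|$, with independent standard normal $e_i$ that are independent of the covariates. Expand each $Q_z(y)$ in powers $y^l$, and symmetrize conditionally on the covariates. By Lemma 3, we may apply Lemma 5 to each coefficient, with $\xi_i=Y_i^l$. For $\Delta_n$, symmetrize and take $\xi_i=1$. This yields

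$$E_\theta\{D_n(\theta)+\Delta_n\}\le C\,\Gamma_n\,n^{-1/2}.\tag{16}$$

Since $D_n(\hat\theta)\le D_n(\theta)+1/n$, inequalities (15) and (16) prove (7).

For (8), fix $x\in\Omega_k(\theta)$ and put $w=W_2^2(\hat G_x,G_x)$. We show that the minimum in (8) is at most $Cw$. This is immediate if $w\ge\eta^3/32$.

Otherwise each true node $z_j$ has an estimated node within distance $\eta/4$, since failure would cost at least $\eta^3/16$. These $k$ balls are disjoint, so they define a matching. An optimal coupling puts mass at most $2w/\eta^2$ on unmatched pairs, whose distance is at least $3\eta/4$. After relabeling, $|\hat\pi_j-\pi_j|\le2w/\eta^2$. Each matched pair carries mass at least $\eta/2$, so $|\hat v_j-v_j|\le2w/\eta$.

Integrating over $\Omega_k(\theta)$ and applying (7) with $\kappa=k$ proves (8). □

### Proofs of Theorems 2 and 4

**Lemma 6** *Let $N_+\ge1$, $N_-\ge2$ and $N=N_++N_-$. There is a signed measure $\nu=\sum_{j\le N}\nu_j\delta_{z_j}$ on $\mathbb R^2$, with $N_+$ positive and $N_-$ negative masses, such that*

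$$\lambda_l:=\int\widetilde{y^l}\,d\nu=0\qquad\text{for }0\le l\le2N-3.$$

*Its nodes have distinct means, and exactly one of them has the largest $v$.*

*Proof.* For $N=3$, take $\delta_{(0,1)}-\frac12\delta_{(-1,0)}-\frac12\delta_{(1,0)}$. It suffices to show that a node of either sign can be added to a solution with $N\ge3$ nodes.

By (5), $\int\widetilde u_{z,\{1\}}\,d\nu\ne0$. This polynomial has degree at most $2N-2$, so $\lambda_{2N-2}\ne0$. Shifting all means by $t$ adds $(2N-1)t\lambda_{2N-2}$ to $\lambda_{2N-1}$ and preserves the lower moments. We may therefore assume $\lambda_{2N-1}=0$.

Keep the variances fixed. By Lemma 1(a), the map $(\nu_j,m_j)_{j\le N}\mapsto(\lambda_0,\dots,\lambda_{2N-1})$ has a nonsingular Jacobian.

Let $w$ be a positive zero of $\mathrm{He}_{2N-1}$. There are at least two such zeros, and $\mathrm{He}_{2N-2}=\mathrm{He}_{2N-1}'/(2N-1)$ alternates in sign along them. For small $s>0$, add the node $(w/s,-1/s^2)$ with mass

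$$\nu_*=-s^{2N-2}\lambda_{2N-2}/\mathrm{He}_{2N-2}(w).$$

Either sign can be obtained through the choice of $w$. The new node adds $\nu_*s^{-l}\mathrm{He}_l(w)$ to $\lambda_l$. The resulting moments are $O(s)$ for $l\le2N-3$, and zero for $l=2N-2$ and $l=2N-1$.

By the inverse function theorem, an $O(s)$ change in the old masses and means makes all moments up to order $2N-1=2(N+1)-3$ vanish. For small $s$ the old signs are unchanged, the means are distinct, and the same node has the largest $v$. □

Fix $v_0\in(v_-,v_+)$. For a finitely supported probability measure $G$ on $\mathbb R^2$ and small $s$, let $G^s$ be its image under $(m,v)\mapsto(sm,v_0+s^2v)$. Let $p_{G^s}$ be the corresponding mixture density.

**Lemma 7** *If $\int\widetilde{y^l}\,d(G-G')=0$ for all $l<r$, then $\mathrm{KL}(p_{G^s},p_{G'^s})\le Cs^{2r}$ for small $s\ge0$.*

*Proof.* The Fourier transform of $p_{G^s}-p_{G'^s}$ is

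$$e^{-v_0t^2/2}\sum_{l\ge r}\frac{(\mathrm ist)^l}{l!}\int\widetilde{y^l}\,d(G-G').$$

Hence the derivatives of this difference in $s$ of orders less than $r$ vanish at $s=0$. For small $s$, the $r$th derivative is bounded by $Ce^{-y^2/(2.4v_0)}$, while $p_{G'^s}(y)\ge ce^{-y^2/(1.6v_0)}$. Taylor's theorem gives $\int(p_{G^s}-p_{G'^s})^2/p_{G'^s}\,dy\le Cs^{2r}$. This chi-square divergence bounds the Kullback–Leibler divergence. □

*Proof of Theorem 2.* The upper bounds follow from (7), (3) and Jensen's inequality.

For the lower bounds, put $l=k-\kappa+1$, so that $r=4l-2$. If $l\ge2$, let $G,G'$ be the normalized positive and negative parts of the measure in Lemma 6 with $N_+=N_-=l$. If $l=1$, take $G=\delta_{(0,1)}$ and $G'=\delta_{(0,0)}$. In both cases the moments of orders less than $r$ agree.

Form two models with constant curves. Each has $\kappa-1$ common components at the nodes $(jb/k,v_0)$, $1\le j<\kappa$, with proportions $1/\kappa$. The remaining mass $1/\kappa$ is distributed as $G^s$ in one model and as $G'^s$ in the other. One of these remaining components has proportion at least $k^{-2}$. Both models therefore lie in $\Theta_{k,\kappa}$ for small $s$.

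Take $s=an^{-1/(2r)}$. By Lemma 7 and convexity, the divergence between the laws of the samples is at most $Ca^{2r}$. For small $a$, Pinsker's inequality bounds their total variation distance by $1/2$.

The distance $W_1$ depends only on the difference of two measures. The joint mixing distributions are thus at distance at least $cs$, and the variance marginals are at distance at least $cs^2$. If $l\ge2$, the mean marginals are at distance at least $cs$. By the triangle inequality, every estimator has loss at least half of the relevant distance, with probability at least $1/4$, under one of the two models. □

*Proof of Theorem 4.* The proofs of (15) and (16) apply with $N=k+k_0$ and $\kappa=1$. Under $H_0$, we have $T\le D_n(\theta)$, so the probability of rejection is at most $C/t$. Under $H_1$, (15) gives

$$\delta^r\le C\{D_n(\theta)+T+\Delta_n\}.$$

If $\delta^r\ge2Ctn^{-1/2}$, acceptance forces $D_n(\theta)+\Delta_n\ge tn^{-1/2}$. By (16), this has probability $O(1/t)$. Taking $t$ large proves (i).

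For (ii), apply Lemma 6 with $N_+=k_0$ and $N_-=k$. Let $G,G'$ be its normalized parts, and consider the constant models $G^s$ and $G'^s$. The first satisfies $H_0$. The second has $k$ nodes with fix
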